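# A Quasi-Newton Method of Optimal Order for Generalized Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Josephy proved that secant methods converge Q-superlinearly near a strongly regular solution of a variational inequality. We find the best rate that can be guaranteed there from function values alone.

Let $T$ be any maximal monotone operator on $R^n$, let $F$ have an $\alpha$-Hölder derivative, and let $x^*$ be a strongly regular solution of $0\in F(x)+T(x)$. Let $m$ be the codimension of the smallest face of $T(x^*)$ containing $-F(x^*)$, and let $\tau_m>1$ solve $\tau^{m+1}=\tau^m+\alpha$. We give a rank-one secant update, depending on $\alpha$ but not on $T$, for which Josephy's iteration, started near $(x^*,F'(x^*))$, converges Q-superlinearly and with R-order at least $\tau_m$. It terminates if $m=0$.

Let $d$ be the largest value that this codimension takes arbitrarily near the solution. If $d\ge1$, solving every problem in a small $C^{1,\alpha}$ neighborhood of $F$ to accuracy $\epsilon$ takes $\log_{\tau_d}\log(1/\epsilon)+O(1)$ evaluations. Our method attains this number. No deterministic or randomized method using only function values improves it by more than an additive constant.

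AMS Subject Classification: 65K15, 90C53, 49J53, 65Y20

Key Words: Variational Inequalities, Quasi-Newton Methods, R-Order, Complexity.

## Significance and Explanation

In equilibrium and optimization models, the constraints are usually known exactly, while the function is expensive to evaluate. Constraints can confine the iterates to a few directions, and the derivative then has to be learned only in those directions. This paper counts the directions for arbitrary convex constraints, which may be curved, nonsmooth or degenerate. It gives a method that exploits them without having to find them. It also shows that, for the smoothness class considered, the count determines the local cost of solving the problem.

## 1. Introduction

We study the generalized equation

$$0\in F(x)+T(x),\tag{1}$$

where $T$ is maximal monotone on $R^n$. The main example is the normal cone map $N_C$ of a nonempty closed convex set $C$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. The following is assumed throughout.

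**(A)** The set $D\subset R^n$ is open and convex. The map $F:D\to R^n$ satisfies $\|F'(x)-F'(x')\|\le K|x-x'|^\alpha$, where $K>0$ and $0<\alpha\le1$. The point $x^*\in D$ is a strongly regular solution of (1) (Definition 2).

In the quasi-Newton method of Josephy [15], $x_{k+1}$ is the solution closest to $x_k$ of

$$0\in F(x_k)+B_k(x-x_k)+T(x).\tag{2}$$

For $T=N_C$ and $\alpha=1$, he proved local linear convergence under bounded deterioration of $B_k$, and Q-superlinear convergence under the Dennis–Moré condition. This extended the theory of [7, 9]. Bonnans [4], Dontchev [10], Aragón Artacho et al. [3] and Adly and Ngai [2] relaxed the hypotheses, with linear or superlinear convergence as the conclusion.

More is known when $T=0$ and $\alpha=1$. Broyden's method is $2n$-step quadratic (Gay [11]) and has explicit superlinear bounds (Lin, Ye and Zhang [18]). The number $\tau_n$ is the classical order of the sequential secant method when its points stay in general position [19, 14]. That condition can be enforced by safeguards (Burdakov [8]) or avoided by using adjoint derivatives (Griewank, Schlenkrich and Walther [12]). Periodic finite differencing also gives an order above one per evaluation (Brent [5]). Kumada, Marumo and Takeda [16] obtain doubly exponential convergence in unconstrained minimization from Hessian information. They also review recent work, including an $(n+1)$-step quadratic variant of Anderson acceleration.

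These orders are governed by $n$. Our subject is the quantity that replaces $n$ in (1).

Let $J=(I+T)^{-1}$, which is the projection onto $C$ when $T=N_C$. By Minty's theorem, $J$ is single-valued on all of $R^n$, and $v\in T(x)$ if and only if $x=J(x+v)$. Moreover,

$$\langle Jz-Jz',z-z'\rangle\ge|Jz-Jz'|^2.\tag{3}$$

In particular, $J$ and $I-J$ are nonexpansive. Put $v^*=-F(x^*)$ and $z^*=x^*+v^*$.

**Definition 1.** For $z\in R^n$, let

$$\mathcal K(z)=\{w: J(z+w)=Jz\}=T(Jz)-(z-Jz).$$

This is a closed convex set containing $0$. Let $L(z)$ be the subspace of all $w$ such that $\pm tw\in\mathcal K(z)$ for some $t>0$. Define

$$m(z)=n-\dim L(z),\qquad d=\lim_{\rho\downarrow0}\ \max_{|z-z^*|\le\rho}m(z).$$

Thus $m(z^*)$ is the codimension of the smallest face of $T(x^*)$ containing $v^*$.

Section 2 introduces the update, and Section 3 proves local convergence. Section 4 obtains R-order at least $\tau_{m(z^*)}$. No polyhedrality, smoothness of $T$, strict complementarity or independence of the steps is assumed. Section 5 shows that $\tau_d$ is the exact optimal order near every problem satisfying (A) with $d\ge1$. Section 6 gives examples. The upper bounds concern the update below, and we claim no new rate for Broyden's own update.

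## 2. Quasi-Newton Methods

Let $s_k=x_{k+1}-x_k$ and $y_k=F(x_{k+1})-F(x_k)$. If $s_k=0$, then $x_k$ solves (1); we stop and regard the sequence as constant from then on. Otherwise, starting from $Q_0=I$, set

$$\begin{aligned}
B_{k+1}&=B_k+\frac{(y_k-B_ks_k)s_k^TQ_k}{s_k^TQ_ks_k},\\
Q_{k+1}&=Q_k-\frac{Q_ks_ks_k^TQ_k}{s_k^TQ_ks_k}+\nu_k^2I,\qquad
\nu_k=(k+1)^2\left(\frac{|s_k|}{|s_0|}\right)^{\alpha}.
\end{aligned}\tag{4}$$

The update satisfies $B_{k+1}s_k=y_k$. It costs $O(n^2)$ operations and needs no additional evaluation of $F$. The iterate $x_k$ is computed from $k$ values of $F$.

Updates of this Kalman filter form are due to Thomas [22]. For equations, he proved superlinear convergence and estimated the R-order under uniform linear independence of the steps. The weights $\nu_k$ in (4) are chosen so that each old secant equation is retained almost to the accuracy with which it describes $F'(x^*)$.

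Write $A=F'(x^*)$, $E_k=B_k-A$ and $e_k=|x_k-x^*|$.

**Definition 2** (Robinson [20]). The solution $x^*$ is *strongly regular*, with constants $r_0,R,\kappa>0$, if $\bar B(x^*,r_0)\subset D$ and the following holds. For $|w|\le R$, the inclusion

$$w\in F(x^*)+A(x-x^*)+T(x)$$

has exactly one solution $g(w)$ in $\bar B(x^*,r_0)$, and $g$ is $\kappa$-Lipschitz.

Fix

$$r=\min\{1,\ r_0,\ \kappa R/2,\ (4\kappa K)^{-1/\alpha}\},\qquad X=\bar B(x^*,r).$$

Call a map $G$ *admissible* if $\psi(x)=G(x)-F(x^*)-A(x-x^*)$ is $1/(2\kappa)$-Lipschitz on $X$ and $|\psi(x^*)|\le r/(2\kappa)$. The map $F$ itself is admissible.

We need two lemmas. The first is a form of Robinson's perturbation theorem. The second is in the spirit of the $\mathcal{VU}$-decomposition [17].

**Lemma 1.** *If $G$ is admissible, then $0\in G(x)+T(x)$ has exactly one solution $x_G$ in $X$. Put $z_G=x_G-G(x_G)$. For $x\in X$ and $v\in T(x)$,*

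$$|x-x_G|\le2\kappa|G(x)+v|,\qquad c_*^{-1}|G(x)+v|\le|x+v-z_G|\le c_*|G(x)+v|,$$

*where $c_*$ depends only on $\kappa$ and $\|A\|$.*

**Proof.** On $X$ we have $|\psi|\le r/\kappa\le R/2$. Hence $x\mapsto g(-\psi(x))$ is a contraction of $X$, and its fixed points are the solutions in $X$.

Let $w=G(x)+v$. If $|w|\le r/\kappa$, then $x=g(w-\psi(x))$, so $|x-x_G|\le\kappa|w|+\frac12|x-x_G|$. Otherwise $|x-x_G|\le2r\le2\kappa|w|$.

For the remaining bounds, write $w=(G(x)-G(x_G))+(v-v_G)$ with $v_G=-G(x_G)$. The map $G$ has Lipschitz constant at most $\|A\|+1/(2\kappa)$ on $X$. With the first bound, this gives $|x-x_G|+|v-v_G|\le c_*|w|$. Conversely, both $|x-x_G|$ and $|v-v_G|$ are at most $|x+v-z_G|$. ∎

**Lemma 2.** *Let $V$ be a subspace. Suppose that $\mathcal K(z)$ contains the ball of radius $\gamma>0$ about $0$ in $V^\perp$. Then*

$$\operatorname{dist}(Jz'-Jz,V)\le\gamma^{-\alpha}|z'-z|^{1+\alpha}\qquad(z'\in R^n).$$

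*The hypothesis holds with $V=L(z)^\perp$ and some $\gamma>0$.*

**Proof.** Let $x=Jz$, $v=z-x$, $x'=Jz'$ and $v'=z'-x'$. For $w$ in the given ball, $v+w\in T(x)$, so $\langle v'-v-w,x'-x\rangle\ge0$. Maximizing over $w$ gives

$$\gamma\operatorname{dist}(x'-x,V)\le|v'-v||x'-x|\le|z'-z|^2.$$

The distance is also at most $|z'-z|$, and a weighted geometric mean of the two bounds gives the estimate. For the last assertion, take the convex hull of a short basis of $L(z)$ and its negative. ∎

## 3. Local Convergence

The proof below is a bounded deterioration argument in a norm that changes with $k$.

**Theorem 1.** *Assume (A), and let $0<p\le1/5$. There are $\delta,\varepsilon>0$, depending only on $p,\alpha,K,r,\kappa$, with the following property. If $e_0\le\varepsilon$ and $\|B_0-A\|\le\delta$, then the iteration (2), (4) is well defined and stays in $X$. Until it stops, it satisfies*

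$$e_{k+1}\le pe_k,\qquad\|E_k\|\le M,\qquad|E_ks_j|\le M\nu_j|s_j|\quad(j<k),\tag{5}$$

*with $M=1/(2\kappa)$.*

**Proof.** Set

$$\Gamma^2=\sum_{i\ge0}(i+1)^44^{-\alpha i},\qquad\delta=\frac p{10\kappa\Gamma},\qquad\varepsilon=\min\Big\{\frac r3,\Big(\frac\delta{11K}\Big)^{1/\alpha}\Big\}.$$

Suppose that for all $j<k$ the point $x_{j+1}$ exists, $s_j\ne0$ and $e_{j+1}\le pe_j$. Then $\frac45e_j\le|s_j|\le\frac65e_j$, so each of these steps is at most half as long as the preceding one. Thus $\nu_i\le(i-j+1)^22^{-\alpha(i-j)}\nu_j$ for $j\le i<k$, and

$$\sum_{i=j}^{k-1}\nu_i^2\le\Gamma^2\nu_j^2.$$

Let $P_j=I-s_js_j^TQ_j/(s_j^TQ_js_j)$. Then $Q_{j+1}=P_j^TQ_jP_j+\nu_j^2I$ and $P_js_j=0$. Also $\nu_j^2I\preceq Q_{j+1}\preceq Q_j+\nu_j^2I$. Since $\nu_0=1$, it follows that

$$0\prec Q_k\preceq4\Gamma^2I,\qquad s_j^TQ_ks_j\le\Gamma^2\nu_j^2|s_j|^2\quad(j<k).\tag{6}$$

Define $\|E\|_j=\max_{u\ne0}|Eu|/(u^TQ_ju)^{1/2}$. The formula for $Q_{j+1}$ gives $\|EP_j\|_{j+1}\le\|E\|_j$.

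Put $\Delta_j=\int_0^1F'(x_j+ts_j)\,dt-A$. Then $y_j=(A+\Delta_j)s_j$ and $\|\Delta_j\|\le Ke_j^\alpha\le2K|s_j|^\alpha$. By (4), $E_{j+1}-\Delta_j=(E_j-\Delta_j)P_j$. Therefore

$$\|E_{j+1}\|_{j+1}\le\|E_j\|_j+\|\Delta_j\|_j+\|\Delta_j\|_{j+1}.$$

The lower bounds on the matrices $Q_j$ yield

$$\|\Delta_j\|_{j+1}\le\frac{2K|s_0|^\alpha}{(j+1)^2},\qquad\|\Delta_j\|_j\le\frac{2K|s_0|^\alpha}{\max\{1,j\}^2}.$$

Summing over $j<k$, we obtain $\|E_k\|_k\le\delta+11Ke_0^\alpha\le2\delta$. By (6),

$$\|E_k\|\le4\Gamma\delta,\qquad|E_ks_j|\le2\Gamma\delta\,\nu_j|s_j|\quad(j<k).$$

These imply the last two inequalities in (5).

Now take $G(x)=F(x_k)+B_k(x-x_k)$. Its map $\psi$ has Lipschitz constant $\|E_k\|\le1/(2\kappa)$, and

$$|\psi(x^*)|\le(Ke_k^\alpha+\|E_k\|)e_k\le5\Gamma\delta e_k=\frac{pe_k}{2\kappa}.$$

So $G$ is admissible. By Lemma 1 with $(x,v)=(x^*,v^*)$, the unique solution $x_{k+1}$ of (2) in $X$ satisfies $e_{k+1}\le pe_k$. Every point outside $X$ is farther than $2e_k$ from $x_k$, so $x_{k+1}$ is the closest solution. If $s_k=0$, then $e_k=0$. This completes the induction. ∎

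## 4. Q-Superlinear Convergence and R-Order

The next theorem applies to any update satisfying (5). It plays the role of the Dennis–Moré condition, but also yields a rate.

**Theorem 2.** *Assume (A). Let $x_k\in X$ and $B_k$ be sequences such that $x_{k+1}$ solves (2). Suppose that (5) holds for some $p\in(0,1)$ and $M>0$ as long as $x_k\neq x^*$, and that the sequence stays at $x^*$ if it reaches it. Then $x_k\to x^*$ Q-superlinearly.*

*Suppose also that a subspace $V$ of dimension $m\ge1$ satisfies*

$$\operatorname{dist}(Jz-x^*,V)\le M|z-z^*|^{1+\alpha}\qquad(z\in R^n).\tag{7}$$

*Then there is $\theta\in(0,1)$, depending only on $p,M,m,\alpha,K,\kappa,\|A\|$, such that*

$$e_k\le\theta^{\tau_m^{\,k}}e_0\qquad(k\ge1).$$

**Proof.** The letter $c$ denotes positive constants depending only on the listed quantities. We consider only indices before the sequence reaches $x^*$.

Put $v_{k+1}=-F(x_k)-B_ks_k\in T(x_{k+1})$ and $z_{k+1}=x_{k+1}+v_{k+1}$. Since $F(x_{k+1})+v_{k+1}=y_k-B_ks_k$, Lemma 1 with $G=F$ gives

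$$e_{k+1}\le|z_{k+1}-z^*|\le c\big(|E_ks_k|+e_k^\alpha|s_k|\big)\le ce_k.\tag{8}$$

*Superlinear convergence.* Let $\hat s_k=s_k/|s_k|$. For $j<k$, (5) gives

$$|E_k\hat s_k|\le M|\hat s_k-\hat s_j|+M\nu_j,$$

and $\nu_j\to0$. Hence $E_k\hat s_k\to0$ along every subsequence on which $\hat s_k$ converges. By compactness, $E_k\hat s_k\to0$ along the whole sequence. Then (8) gives $e_{k+1}/e_k\to0$.

*Normalization.* Define

$$\rho_0=1,\qquad\rho_k=\min\{\rho_{k-1},\ |z_k-z^*|/e_0\}.$$

Because $e_k$ decreases, (8) implies

$$e_k\le e_0\rho_k,\qquad\rho_k\le cp^k,\qquad|z_k-z^*|\le ce_0\rho_k\quad(k\ge1).$$

Let $u_j=s_j/(e_0\rho_j)$, so that $|u_j|\le2$. We have

$$\operatorname{dist}(u_j,V)\le c\rho_j^\alpha,\qquad|E_ku_j|\le c(j+1)^2\rho_j^\alpha\quad(j<k).$$

The first bound is trivial for $j=0$. For $j\ge1$ it follows from (7) at $z_j$ and $z_{j+1}$. The second follows from (5), since $|s_j|/|s_0|\le c\rho_j$.

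Let $w_j$ be the orthogonal projection of $u_j/\rho_j^\alpha$ onto $V$. The preceding bounds and (8) give

$$|w_j|\le2\rho_j^{-\alpha},\qquad|E_kw_j|\le c(k+1)^2\ \ (j<k),\qquad\frac{\rho_{k+1}}{\rho_k}\le c\rho_k^\alpha(1+|E_kw_k|).\tag{9}$$

*A determinant estimate.* We use the determinant potential familiar from online regression [1]. On $V$, let

$$W_k=I+\sum_{j<k}w_jw_j^T,\qquad h=W_k^{-1}w_k.$$

Then $w_k=h+\sum_{j<k}\langle w_j,h\rangle w_j$, and

$$|h|^2+\sum_{j<k}\langle w_j,h\rangle^2=\langle w_k,W_k^{-1}w_k\rangle=\frac{\det W_{k+1}}{\det W_k}-1.$$

Apply $E_k$ to this representation of $w_k$. By (9) and the Cauchy–Schwarz inequality,

$$\frac{\rho_{k+1}}{\rho_k}\le c(k+1)^3\rho_k^\alpha\Big(\frac{\det W_{k+1}}{\det W_k}\Big)^{1/2}.\tag{10}$$

By the Cauchy–Binet formula, $\det W_{k+1}$ is the sum of the squared $m\times m$ minors of $[I,w_0,\dots,w_k]$, written in an orthonormal basis of $V$. There are at most $2^{m+k+1}$ such minors. Since $\rho_j$ is nonincreasing and at most one, Hadamard's inequality bounds each by $2^m(\rho_{k-m+1}\cdots\rho_k)^{-\alpha}$ when $k\ge m$. Multiplying the inequalities (10) therefore yields

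$$\rho_{k+1}\le e^{ck^{3/2}}(\rho_0\rho_1\cdots\rho_{k-m})^\alpha\qquad(k\ge m).\tag{11}$$

*The recurrence.* Put $\tau=\tau_m$ and

$$U_k=\sum_{j\le k}\log(1/\rho_j)-k^{7/4}.$$

By (11), $U_{k+1}-U_k\ge\alpha U_{k-m}+\alpha(k-m)^{7/4}-ck^{3/2}$. Since $\rho_j\le cp^j$, the sum in $U_k$ grows at least quadratically. Hence there is $k_0$, depending only on the listed quantities, such that

$$U_k\ge1\quad(k\ge k_0-m),\qquad U_{k+1}\ge U_k+\alpha U_{k-m}\quad(k\ge k_0).$$

Induction gives $U_k\ge\tau^{k-k_0}$ for $k\ge k_0-m$. Thus, for $k\ge k_0$,

$$\log(e_0/e_{k+1})\ge\log(1/\rho_{k+1})\ge U_{k+1}-U_k\ge\alpha\tau^{k-m-k_0}.$$

For $1\le k\le k_0$ we have $e_k\le pe_0$. Taking $\theta$ close enough to one covers both ranges. ∎

**Corollary 1.** *Under the hypotheses of Theorem 1, the iterates (2), (4) converge Q-superlinearly. If $m=m(z^*)\ge1$, they satisfy $e_k\le\theta^{\tau_m^k}e_0$ for $k\ge1$, with $\theta\in(0,1)$ independent of the starting pair. If $m=0$, they reach $x^*$ in finitely many steps.*

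**Proof.** Lemma 2 gives (7), after enlarging $M$, so Theorem 2 applies. If $m=0$, then $J$ is constant near $z^*$, and $z_k\to z^*$ by (8). ∎

## 5. Optimality

A single problem can be solved by guessing, so optimality has to refer to a neighborhood of $F$. Let $\mathcal H_\eta$ consist of the $C^1$ maps $H:R^n\to R^n$ with

$$\|H\|_{1,\alpha}:=\sup|H|+\sup\|H'\|+\sup_{x\ne x'}\frac{\|H'(x)-H'(x')\|}{|x-x'|^\alpha}\le\eta.$$

For small $\eta$, each map $F+H$ is admissible. We abbreviate $x_{F+H}$ and $z_{F+H}$ to $x_H$ and $z_H$.

**Definition 3.** A *method* is a sequence of Borel rules. Given the values of $F+H$ at $x_0,\dots,x_{k-1}$, it selects a point $x_k\in D$ and an estimate $\hat x_k\in R^n$. The rules may use complete knowledge of $T$, $F$ and $x^*$, and a random seed independent of $H$.

**Theorem 3.** *Assume (A) and $d\ge1$, and put $\tau=\tau_d$. For every sufficiently small $\eta>0$ the following hold.*

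*(a) There are $\bar\theta\in(0,1)$ and a neighborhood of $(x^*,A)$ such that, for every starting pair in that neighborhood and every $H\in\mathcal H_\eta$, the iteration (2), (4) applied to $F+H$ satisfies*

$$|x_k-x_H|\le\bar\theta^{\,\tau^k}\qquad(k\ge1).$$

*(b) There is a probability distribution on $\mathcal H_\eta$ with the following property. For each $\zeta>0$ there is $\theta\in(0,1)$ such that every method satisfies, with probability at least $1-\zeta$,*

$$|\hat x_k-x_H|\ge\theta^{\tau^k}\qquad\text{for all }k\ge0.$$

Consequently, the number of evaluations needed to guarantee accuracy $\epsilon$ on $\mathcal H_\eta$, surely or with any fixed positive probability, is $\log_\tau\log(1/\epsilon)+O(1)$ as $\epsilon\to0$. If $d=0$, then $x_H=x^*$ for all small $H$.

The proof perturbs $F$ where it has not been sampled, as in classical work on maximal order [6, 14]. The difficulty is that $J$ is only Lipschitz. The next lemma supplies the geometry. Its part (b) is an analogue, for monotone operators, of known descriptions of the supports of curvature and Hessian measures [21, 13].

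**Lemma 3.**

*(a) Suppose $m(\cdot)\le d$ on $\bar B(z^*,2\rho)$. Then every $z\in\bar B(z^*,\rho)$ satisfies the hypothesis of Lemma 2 with some $V$ of dimension $d$ and with $\gamma=\rho/((n+1)\sqrt n)$.*

*(b) Every neighborhood of any point $z$ contains a set of positive measure on which $J'$ exists and has rank at least $m(z)$.*

**Proof.** We use one observation twice. Suppose $0=\sum_i\lambda_iw_i$ is a convex combination of points of $\mathcal K(z)$. Then $\pm\lambda_iw_i\in\mathcal K(z)$ for each $i$, because $0\in\mathcal K(z)$.

(a) Let $W$ be a subspace of dimension greater than $d$, and let $\mathcal K'=\mathcal K(z)\cap W\cap\bar B(0,\rho)$. A point $w\in\mathcal K'$ with $|w|<\rho$ is not extreme in $\mathcal K'$, because $L(z+w)\cap W\ne\{0\}$. By the theorems of Minkowski and Carathéodory, $0$ is a convex combination of at most $n+1$ points of $\mathcal K'$ of norm $\rho$. Taking the largest weight, we find $w\in W$ with $\pm w\in\mathcal K(z)$ and $|w|\ge\rho/(n+1)$.

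Applying this in successive orthogonal complements produces $n-d$ mutually orthogonal vectors of this kind. The convex hull of these vectors and their negatives contains the required ball.

(b) We may assume $m(z)\ge1$. Let $x=Jz$ and $V=L(z)^\perp$, and let $\Sigma$ be the sphere of radius $\rho>0$ in $V$. By the observation, $0$ is not in the convex hull of the compact set $\Sigma\cap\mathcal K(z)$. Hence some $a\in V$ satisfies $\langle a,w\rangle>0$ on that set.

By (3), the function $\langle J(z+w)-x,w\rangle$ is nonnegative on $\Sigma$. It is positive on the compact part of $\Sigma$ where $\langle a,w\rangle\le0$. So, for some small $t>0$,

$$\langle J(z+b+w)-x+ta-q,\ w\rangle>0\qquad(w\in\Sigma)$$

when $b=q=0$. By continuity this persists for all small $b\in L(z)$ and $q\in V$.

Let $\Pi$ be the orthogonal projection onto $V$. Brouwer's theorem gives $w\in V$ with $|w|<\rho$ and $\Pi(J(z+b+w)-x)=q-ta$. Thus the Lipschitz map

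$$b+w\mapsto b+\Pi(J(z+b+w)-x)$$

sends $\bar B(0,2\rho)$ onto a set with nonempty interior. By Rademacher's theorem and the area formula, its Jacobian determinant is nonzero on a subset of positive measure. That determinant equals $\det(\Pi J'|_V)$. Since $\rho$ was arbitrary, (b) follows. ∎

For a $d$-dimensional subspace $V_0$ and $\lambda>0$, define the Borel set

$$S=\{z: J'(z)\text{ exists and }\langle J'(z)w,w\rangle\ge\lambda|w|^2\text{ for all }w\in V_0\}.\tag{12}$$

By (3), $\langle J'(z)w,w\rangle\ge|J'(z)w|^2$. So every point at which $J'$ has rank at least $d$ belongs to one of countably many such sets, with $V_0$ a coordinate subspace and $\lambda$ rational.

**Lemma 4.** *Let $G_0:D\to R^n$ and $f:D\to R^{n+1}$ be continuous. Suppose $G=G_0+\Xi f$ is admissible for every $n\times(n+1)$ matrix $\Xi$ in the Frobenius unit ball, and let $\Xi$ be uniform on that ball. Suppose a deterministic Borel rule evaluates $G$ adaptively at $x_0,\dots,x_{k-1}$ and then selects an affine set $Y$ of dimension less than $d$. Let $\mathcal F=\operatorname{span}\{f(x_j):j<k\}$. Then, for $\beta,\mu>0$,*

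$$\Pr\{z_G\in S,\ \operatorname{dist}(f(x_G),\mathcal F)\ge\mu,\ \operatorname{dist}(x_G,Y)<\beta\}\le c\beta/\mu,$$

*where $c$ depends only on $n,\lambda,c_*$.*

**Proof.** The uniform density is bounded by a constant times the standard Gaussian density. We may therefore take $\Xi$ Gaussian and intersect the event with $\{\|\Xi\|_F\le1\}$.

Condition on the observed values. This fixes $Y$, $\mathcal F$ and the restriction of $\Xi$ to $\mathcal F$. Choose, measurably, an orthonormal basis $\{\ell_i\}$ of $\mathcal F^\perp$. The vectors $\Xi\ell_i$ are conditionally independent standard Gaussians. This follows by induction on $k$, since each evaluation reveals $\Xi$ on at most one further direction, determined by earlier values.

On the event in question, $|\langle\ell_i,f(x_G)\rangle|\ge\mu'=\mu/\sqrt{n+1}$ for some $i$. By a union bound we may fix $i$. Condition also on the vectors $\Xi\ell_{i'}$ with $i'\ne i$. Then $G=G^\circ+\chi\xi$, where $G^\circ$ and $\chi=\langle\ell_i,f\rangle$ are fixed, and $\xi=\Xi\ell_i$ has density at most one.

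Write $x(\xi)$ and $z(\xi)$ for $x_G$ and $z_G$. It suffices to bound the volume of the set $\mathcal B$ of those $\xi$ for which

$$\|\Xi\|_F\le1,\qquad z(\xi)\in S,\qquad|\chi(x(\xi))|\ge\mu',\qquad\operatorname{dist}(x(\xi),Y)<\beta.$$

For $\xi,\xi'\in\mathcal B$, apply Lemma 1 to $G^\circ+\chi\xi$ at the solution belonging to $\xi'$. This gives

$$c_*^{-1}|\chi(x(\xi'))||\xi-\xi'|\le|z(\xi)-z(\xi')|\le c_*|\chi(x(\xi'))||\xi-\xi'|.$$

Interchanging $\xi$ and $\xi'$ shows that the values of $|\chi(x(\cdot))|$ on $\mathcal B$ agree within a factor $c_*^2$. Let $\mu_1\ge\mu'$ be one of them. Then $z(\mathcal B)$ lies in a ball of radius $2c_*\mu_1$, and the inverse map $z(\mathcal B)\to\mathcal B$ is $(c_*^3/\mu_1)$-Lipschitz.

Since $\dim Y<d$, some unit vector $w\in V_0$ is orthogonal to the directions of $Y$. On each line parallel to $w$, the function $t\mapsto\langle w,J(z+tw)\rangle$ is nondecreasing and Lipschitz. Its derivative is at least $\lambda$ at points of $S$. At points of $z(\mathcal B)$, its values lie in an interval of length $2\beta$. Hence the line meets $z(\mathcal B)$ in a set of length at most $2\beta/\lambda$.

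By Fubini's theorem, $z(\mathcal B)$ has volume at most $c\mu_1^{n-1}\beta$. So $\mathcal B$ has volume at most $c\beta/\mu_1\le c\beta/\mu'$. ∎

**Proof of Theorem 3(a).** Let $G=F+H$. By Lemma 1, uniformly in $H$,

$$|x_H-x^*|+|z_H-z^*|=O(\eta),\qquad\|G'(x_H)-A\|=O(\eta^\alpha).$$

For small $\eta$ and $|w|\le r/(4\kappa)$, the affine map $x\mapsto G(x_H)+G'(x_H)(x-x_H)-w$ is therefore admissible. By Lemma 1, its solution in $X$ is unique and $2\kappa$-Lipschitz in $w$. Thus $x_H$ is strongly regular for $G$, with constants $r/2$, $r/(4\kappa)$ and $2\kappa$.

Theorem 1 now applies to all these problems with common $\delta$ and $\varepsilon$. For small $\eta$, their sets of permitted starting pairs contain a common neighborhood of $(x^*,A)$. Lemmas 3(a) and 2 give (7) at $z_H$, with $\dim V=d$ and a common constant. Theorem 2 finishes the proof, since the initial errors are at most one. ∎

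**Proof of Theorem 3(b).** In this proof, the constants $c$ do not depend on the method, on $k$, or on the parameter $N$ introduced below.

*The distribution.* Take $\phi\in C_c^\infty(R^n)$ equal to one on $[0,1]^n$, with support of diameter $c_0\geq1$. For $i\ge0$ and $q\in Z^n$, put

$$f_{i,q}(x)=a_i\,\phi(2^ix-q)\binom1{2^ix-q},\qquad a_i=\frac{a\,2^{-(1+\alpha)i}}{(i+1)^2}.$$

Let

$$H=\xi_0+H_1,\qquad H_1=\sum_{i,q}\Xi_{i,q}f_{i,q}.$$

Here $\xi_0$ is uniform on $\bar B(0,3\eta/4)$, each $\Xi_{i,q}$ is uniform on the Frobenius unit ball, and all are independent.

At each level $i$ the supports have bounded overlap. The sum over $q$ therefore has derivatives of order $j\le2$ bounded by $c2^{ij}a_i$, and its norm $\|\cdot\|_{1,\alpha}$ is at most a constant times $a/(i+1)^2$. Fix $a>0$ so small that $\|H_1\|_{1,\alpha}\le\eta/4$ for all coefficients. Then $H\in\mathcal H_\eta$.

There is an open ball $Z$ about $z^*$, independent of $H_1$, such that every $z\in Z$ equals $z_H$ for some $\xi_0$. Indeed, one may take

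$$\xi_0=-(F(Jz)+H_1(Jz)+z-Jz),$$

whose norm is at most $\eta/4+c|z-z^*|$.

The ball $Z$ contains a point with $m(z)\ge d$. By Lemma 3(b), we can fix a set $S$ of the form (12) that meets $Z$ in positive measure. For fixed $H_1$, the map $\xi_0\mapsto z_H$ is Lipschitz by Lemma 1, so it sends null sets to null sets. Hence $\Pr\{z_H\in S\}>0$.

The required distribution is the law of $H$ conditioned on $z_H\in S$. We work below with the unconditioned law. By conditioning on the seed, we may assume that the method is deterministic.

*Thresholds.* For $N\ge1$ and $k\ge-d-1$, let

$$\beta_k=\exp\Big(-N\tau^k\Big(2-\frac1{k+d+2}\Big)\Big).$$

This sequence decreases. Since $\tau^k=\tau^{k-1}+\alpha\tau^{k-d-1}$,

$$\frac{\beta_k}{\beta_{k-1}\beta_{k-d-1}^\alpha}\le\exp\Big(-\frac{N\tau^k}{(k+d+2)^2}\Big)\qquad(k\ge0).\tag{13}$$

Let $Y_k$ be the affine hull of the points $x_j$ with $\max\{0,k-d+1\}\le j\le k$. Define the event

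$$\Omega_k=\{z_H\in S,\ \operatorname{dist}(x_H,Y_j)\ge\beta_j\text{ for }0\le j<k\}.$$

Fix $k$, and let $Y$ be either $Y_k$ or $\{\hat x_k\}$. In both cases $Y$ has dimension less than $d$ and is determined by the first $k$ values. We bound the probability of

$$\mathcal E=\Omega_k\cap\{\operatorname{dist}(x_H,Y)<\beta_k\}.$$

*Some information is still missing.* Let $i$ be the least integer for which $h=2^{-i}$ satisfies $c_0h<\beta_{k-d-1}$. Then $h\ge\beta_{k-d-1}/(2c_0)$ and $1\le i\le cN\tau^k$. Let $\mathcal Q_q=h(q+[0,1]^n)$.

Suppose that $\Omega_k$ occurs and $x_H\in\mathcal Q_q$. With $f=f_{i,q}$, we claim that

$$\operatorname{dist}\big(f(x_H),\operatorname{span}\{f(x_j):j<k\}\big)\ge\mu:=\frac{a_i\beta_{k-1}}{(2+\sqrt n)\beta_{k-d-1}}.\tag{14}$$

For $k=0$ this follows from $|f(x_H)|\ge a_i$. Let $k\ge1$. If $j\le k-d-1$, then $|x_j-x_H|\ge\beta_j>c_0h$, so $f(x_j)=0$. All the other points $x_j$ with $j<k$ lie in $Y_{k-1}$.

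Let $y$ be the point of $Y_{k-1}$ nearest to $x_H$. Put

$$t=|x_H-y|\ge\beta_{k-1},\qquad w=(x_H-y)/t,\qquad\ell=\big(\langle w,q-y/h\rangle,\ w\big)\in R^{n+1}.$$

Then $\langle\ell,f(x)\rangle=a_i\phi(x/h-q)\langle w,x-y\rangle/h$. This vanishes at every $x_j$ with $j<k$, and it equals $a_it/h$ at $x_H$. Since $|\ell|\le1+\sqrt n+t/h$, the distance in (14) is at least

$$\frac{a_it}{(1+\sqrt n)h+t}\ge\mu.$$

This proves (14).

*Summation.* Fix $q$ and condition on all coefficients except $\Xi_{i,q}$. By (14) and Lemma 4, the conditional probability of $\mathcal E\cap\{x_H\in\mathcal Q_q\}$ is at most $c\beta_k/\mu$.

This probability is zero unless $x_H\in\mathcal Q_q$ for some value of $\Xi_{i,q}$. In that case, Lemma 1 gives $\operatorname{dist}(x_H,\mathcal Q_q)\le ca_i\le ch$ for every value of $\Xi_{i,q}$. Consequently,

$$\Pr(\mathcal E)\le\frac{c\beta_k}\mu\sum_q\Pr\{\operatorname{dist}(x_H,\mathcal Q_q)\le ch\}\le\frac{c\beta_k}\mu,$$

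because the enlarged cubes have bounded overlap.

The choice of $i$ gives $1/\mu\le c(N\tau^k)^2/(\beta_{k-1}\beta_{k-d-1}^\alpha)$. By (13) and the inequality $e^{-t}\le6t^{-3}$,

$$\Pr(\mathcal E)\le\frac{c(k+d+2)^6}{N\tau^k}.$$

Now sum over $k$ and the two choices of $Y$, and consider the first index at which a threshold is violated. We obtain

$$\Pr\{z_H\in S,\ |\hat x_k-x_H|<\beta_k\text{ for some }k\}\le c/N.$$

Choose $N$ so that $c/N\le\zeta\Pr\{z_H\in S\}$. Since $\beta_k\ge\theta^{\tau^k}$ for $\theta=e^{-2N}$, the proof is complete. ∎

## 6. Examples

We take $\alpha=1$. The values below are derived analytically; we report no numerical experiments.

**Complementarity problems.** For $T=N_{R^n_+}$, the number $m(z)$ counts the nonnegative coordinates of $z$. Hence

$$d=m(z^*)=\#\{i:F_i(x^*)=0\}.$$

In Kojima's four-variable problem, used in [15], we have $x^*=(\sqrt6/2,0,0,1/2)$ and $F(x^*)=(0,2+\sqrt6/2,5,0)$. Complementarity is strict, and the Jacobian block for the first and fourth variables has determinant $6\sqrt6$. So $x^*$ is strongly regular. The optimal order is $\tau_2\approx1.466$, compared with $\tau_4\approx1.325$.

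**Semidefinite constraints.** Let $C$ be the cone of positive semidefinite $N\times N$ matrices. If $z$ has $j$ negative eigenvalues, then $\dim L(z)=j(j+1)/2$, and $j$ cannot decrease under small perturbations. At a strongly regular solution where $F(x^*)$ has nullity $s$, it follows that

$$d=m(z^*)=Ns-s(s-1)/2,$$

with or without strict complementarity. For fixed $s$, this grows linearly in $N$, while $n$ grows quadratically.

**The critical cone gives the wrong count.** Let $C=\{(t,y):|y|\le t\}\subset R^n$ with $n\ge3$. Let $F(x)=x+(1,u)$, where $|u|=1$. The solution is the apex, and the critical cone $C\cap F(0)^\perp$ is a ray. Nevertheless, $L(z^*)$ is a line, and $L(z)$ contains the nonzero vector $z-Jz$ for all nearby $z$. Thus $d=n-1$, and the optimal order is $\tau_{n-1}$ rather than $\tau_1$.

**An individual problem can be easier than its neighborhood.** Let $T$ be the gradient of $\sum_i|x_i|^{3/2}$. Since $T$ is single-valued, $d=n$. But if $x_i^*=0$, then $z_i^*=0$ and $|(Jz)_i|\le z_i^2$. Hence (7) holds with $V$ spanned by the coordinates in the support of $x^*$. At a strongly regular solution with $s\ge1$ nonzero entries, Theorems 1 and 2 give R-order at least $\tau_s$ for the same update (4).
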